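# Estimation and Inference for CP Tensor Factor Models When Almost All Series Are Never Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $K$-way panel with $p$ categories per mode contains $p^K$ series. We study the CP tensor factor model when only $N$ series, drawn independently from an unknown distribution, are observed over $T$ periods. We assume bounded loadings, $r$ pervasive factors with a well-conditioned second-moment matrix, and sub-Gaussian errors. For fixed $r$, we construct a polynomial-time estimator whose mean squared error for the common component of a new series is of order $(Kp/N)\log(N/p)+(\log N)/T$. For fixed $K$, therefore, $O(p)$ series and $O(\log p)$ periods give any fixed accuracy, far below the $p^{K/2}$ barrier of tensor completion. If sparse noisy parity is hard, the second term is unavoidable in polynomial time when $K\ge3$ and $N$ is polynomially below that barrier. With comparable sampling probabilities, well-conditioned loading matrices and errors independent across series, $p$ times a polylogarithmic number of series yields every loading at the minimax rate, with valid confidence intervals. Under uniform sampling and a further nondegeneracy condition, the loading estimator also runs in time polynomial in $r$.

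## 1 Introduction

Many economic panels are indexed by several classifications at once, such as exporter, importer and product. The CP tensor factor model describes such a panel through a few factors whose loadings are products of mode-specific effects. Chen, Han and Yu (2024) develop estimation and inference for this model from the contemporary covariance. Han et al. (2024) and Chang et al. (2023, 2026) use serial dependence instead.

These methods need the whole tensor, and Chen, Han and Yu single out missing values as an open problem. The imputation methods of Bai and Ng (2021), Xiong and Pelger (2023) and, for Tucker models, Cen and Lam (2025) require every series to be observed for part of the sample. In a finely classified panel, however, most cells may never be observed. A vector factor model says nothing about those cells. A CP model has only $O(p)$ loading parameters, so it could in principle recover all $p^K$ series from about $p$ of them.

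The obstacle is computational. Polynomial-time guarantees for completing a general low-rank tensor from random entries require about $p^{K/2}$ entries (Barak and Moitra, 2016; Montanari and Sun, 2018; Cai et al., 2022), and this is conjectured to be necessary with noise. Nearly linear sample sizes are known for specially designed patterns (Haselby et al., 2024; Luo et al., 2026), with side information (Yu and Xi, 2022), and for noiseless tensors of rank one (Stephan and Zhu, 2024). The fiber sampling method of Sørensen and De Lathauwer (2019) builds on fully observed $2\times2$ blocks of series. A uniform sample of $o(p^{K/2})$ series typically has none.

This paper shows that following the same series over time removes the barrier. The contributions are as follows.

First, for fixed $r$, we estimate the common components of unobserved series in polynomial time from a number of series proportional to the *sum* of the dimensions, and logarithmically many periods. We assume bounded loadings, pervasive and non-collinear factors, and sub-Gaussian errors. The tensor order and the sampling distribution are arbitrary. The loadings need not be random, generic, nearly orthogonal or even identified.

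Second, we give lower bounds for both terms of the error. Under the sparse noisy parity hypothesis, for fixed $K\ge3$, the number of series needed in polynomial time falls from $p^{K/2-o(1)}$ to $O(p)$ as $T$ passes the order $\log p$.

Third, we obtain minimax uniform rates and asymptotic normality for individual loadings from nearly linearly many series. This requires well-conditioned loading matrices, errors independent across series, and sampling probabilities of the same order. The probabilities may be unknown and may depend on the loadings.

The main idea is that principal components recover the loadings of each observed series up to one common $r\times r$ matrix. A search in $\mathbb R^r$ then separates the model into rank-one problems with uniformly small errors. Each is solved by a linear program for the magnitudes and Gaussian elimination for the signs.

The separation of signs from log-magnitudes is known for exact rank-one completion (Singh, Shapiro and Zhang, 2020; Gomez-Leos and López, 2024). Gillis and Shitov (2019) study rank-one matrix fitting in the maximum norm, and Cifuentes and Li (2025) treat noisy rank-one completion by semidefinite programming. Our use of sign patterns to control prediction error follows Srebro, Alon and Jaakkola (2005), and our use of fresh batches follows Jain, Netrapalli and Sanghavi (2013).

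Section 2 sets out the model, Section 3 the estimators and Section 4 the theory. Section 5 concludes. All proofs are in the appendices.

### 1.1 Notations and preliminaries

Let $K\ge2$ and $d_k\ge2$. A *cell* is an element $\omega=(\omega_1,\dots,\omega_K)$ of $[d_1]\times\dots\times[d_K]$. Put
$$d=\prod_kd_k,\qquad s=\sum_kd_k,\qquad p=\max_kd_k,\qquad \ell=\log(NT).$$
A function on the cells has *rank one* if it has the form $\prod_kc_k(\omega_k)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\circ$ for the entrywise product, and $\iota_i$ for the $i$th coordinate vector. For vectors in $\mathbb R^{d_k}$ and functions on the cells, $\langle a,b\rangle$ is the *average* of the entries of $a\circ b$. The corresponding norm is $|a|_2$, and $|a|_\infty$ is the largest absolute entry.

Running times count arithmetic operations. The convex programs below have slack, so inverse-polynomial numerical accuracy suffices.

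## 2 Model

The CP tensor factor model is
$$\mathcal Y_t=\sum_{i=1}^rf_{it}\,\gamma_{i1}\otimes\cdots\otimes\gamma_{iK}+\mathcal E_t,\qquad t\le T.$$
Let $\Gamma_k=(\gamma_{1k},\dots,\gamma_{rk})$ and $F_t=(f_{1t},\dots,f_{rt})^\top$. Let $F$ be the $T\times r$ matrix with rows $F_t^\top$. We condition on $F$ throughout. The loadings and the common component of cell $\omega$ are
$$x_i(\omega)=\prod_k\gamma_{ik}(\omega_k),\qquad x=(x_1,\dots,x_r)^\top,\qquad c_t(\omega)=x(\omega)^\top F_t.$$

We observe $N$ series. Series $n$ belongs to a known cell $\omega^n$, and
$$Y_{nt}=c_t(\omega^n)+e_{nt},\qquad t\le T.\tag{1}$$
The cells are independent draws from an unknown distribution $\pi$. Write $Y_n,e_n\in\mathbb R^T$ for the $n$th series and its errors. If $\max_\omega\pi(\omega)=O(1/d)$ and $N=o(\sqrt d)$, the cells are distinct with probability tending to one. Then (1) amounts to observing the same $N$ entries of every $\mathcal Y_t$.

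The loss is the mean squared error on a new series,
$$\mathcal R(\hat c)=\sum_\omega\pi(\omega)\,\frac1T\sum_{t=1}^T\{\hat c_t(\omega)-c_t(\omega)\}^2 .$$

**Remark 2.1.** A Tucker model with ranks $(r_1,\dots,r_K)$ has this form with $r=\prod_kr_k$, repeated loading vectors, and $F_t$ equal to the vectorized core. Theorem 4.1 allows repeated loading vectors, so it also covers Tucker models.

## 3 Estimation

The procedures use $r$ and a number $\kappa\ge\max(2,r)$ that bounds the constants in the assumptions of Section 4. Put $B=\kappa^2$.

**Algorithm 1 (Rotation search).** The input includes a tolerance $\tau\in(0,1)$.

1. Let $\tilde F$ be $\sqrt T$ times the top $r$ right singular vectors of $Y=(Y_{nt})$. Set $z_n=\tilde F^\top Y_n/T$.
2. For each $v$ in a $\tau/(8B)$-net of the unit sphere of $\mathbb R^r$, apply Procedure 2 to $y_n=v^\top z_n$.
3. Pick accepted vectors $v_1,\dots,v_r$ successively, each farthest from the span of its predecessors. Let $V=(v_1,\dots,v_r)$. While replacing a column by an accepted vector more than doubles $|\det V|$, make that replacement.
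4. Let $\hat x_i$ be the fit returned for $v_i$. Output $\hat c_t(\omega)=\tilde F_t^\top V^{-\top}\hat x(\omega)$.

If the accepted vectors do not span $\mathbb R^r$, the output is zero. Step 3 computes a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

**Procedure 2 (Rank-one interval fit).**

1. Find numbers $u_k(j)\le0$ such that, for all $n$,
$$|y_n|-\tau\le B\exp\Big\{\sum_ku_k(\omega^n_k)\Big\}\le|y_n|+\tau .$$
After taking logarithms and dropping vacuous lower bounds, this is a linear program.
2. Find signs $\sigma_k(j)$ with $\prod_k\sigma_k(\omega_k^n)=\operatorname{sign}(y_n)$ whenever $|y_n|>\tau$. This is a linear system over $\mathbb F_2$.
3. If both are feasible, accept and return $g(\omega)=B\prod_k\sigma_k(\omega_k)e^{u_k(\omega_k)}$.

To estimate individual loadings, we refine this fit. For a parameter $\theta=(H,\Gamma_1,\dots,\Gamma_K)$ with $H\in\mathbb R^{r\times r}$, let $\Gamma_k(j)\in\mathbb R^r$ be the $j$th row of $\Gamma_k$. Define
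$$g_\theta(\omega)=H\{\Gamma_1(\omega_1)\circ\dots\circ\Gamma_K(\omega_K)\}=X_{k,\theta}(\omega)\Gamma_k(\omega_k),$$
where $X_{k,\theta}(\omega)=H\operatorname{diag}\{\circ_{l\ne k}\Gamma_l(\omega_l)\}$. Gradients and projections refer to the inner product
$$\langle\theta,\theta'\rangle=\operatorname{tr}(H^\top H')+\sum_{i,k}\langle\gamma_{ik},\gamma'_{ik}\rangle,$$
whose norm is $|\theta|_2$. Also let $|\theta|_\infty=\max\{\|H\|_F,\max_{k,j}\|\Gamma_k(j)\|\}$.

**Algorithm 3 (Refinement).** The input includes $\tau$, a step size $\eta$ and an even integer $M$.

1. Split the series into $I_0$ of size $\lceil N/4\rceil$, batches $I_1,\dots,I_M$ of size $N_1=\lfloor N/(5M)\rfloor$, and the remainder $I_*$.
2. Run Algorithm 1 on $I_0$, and use its $\tilde F$ to compute $z_n$ for all series. Write $\hat x_i=|\hat x_i|_2\prod_k\gamma_{ik}^{(0)}$ with $|\gamma^{(0)}_{ik}|_2=1$. Together with $H^{(0)}=V^{-\top}\operatorname{diag}(|\hat x_i|_2)$, this defines $\theta^{(0)}$.
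3. Let $\mathcal U$ be the space of parameters whose $(i,k)$ loading vector is orthogonal to $\gamma^{(0)}_{ik}$ for all $i,k$. Let $\Pi$ be the projection onto $\mathcal U$. For $m=1,\dots,M$, set
$$\theta^{(m)}=\theta^{(m-1)}-\eta\,\Pi\nabla L_m(\theta^{(m-1)}),\qquad L_m(\theta)=\frac1{2N_1}\sum_{n\in I_m}\|z_n-g_\theta(\omega^n)\|^2 .$$
4. For each $k,j$, let $I_{kj}=\{n\in I_*:\omega^n_k=j\}$ and $\hat X_n=X_{k,\theta^{(M)}}(\omega^n)$. Compute
$$S_{kj}=\sum_{n\in I_{kj}}\hat X_n^\top\hat X_n,\qquad\tilde\Gamma_k(j)=S_{kj}^{-1}\sum_{n\in I_{kj}}\hat X_n^\top z_n .$$
5. Output the normalized columns $\hat\gamma_{ik}=\tilde\gamma_{ik}/|\tilde\gamma_{ik}|_2$. Obtain $\hat F_t$ by regressing $(Y_{nt})_{n\le N}$ on the resulting loadings, and form $\hat c_t$ accordingly.

## 4 Theory

The letter $C$ denotes a number $\kappa^c$ that may change from line to line. The exponent $c$ is absolute in Theorem 4.1 and depends only on $K$ elsewhere.

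**Assumption 4.1.** $|x_i|_\infty\le\kappa$ for all $i$, and $\mathbb E_\pi xx^\top\succeq\kappa^{-1}I_r$.

**Assumption 4.2.** $\kappa^{-1}I_r\preceq F^\top F/T\preceq\kappa I_r$.

**Assumption 4.3.** Given the cells, $\mathbb E\exp(\sum_{n,t}a_{nt}e_{nt})\le\exp(\kappa\sum_{n,t}a_{nt}^2)$ for every real array $(a_{nt})$.

The first two assumptions are the usual conditions for strong factors. They do not restrict the dynamics of the factors and require no eigengap. The third allows heteroskedasticity and both serial and cross-sectional dependence.

**Theorem 4.1.** *Suppose Assumptions 4.1–4.3 hold, $N\ge Cs$, and*
$$C\big(\sqrt{(\log N)/T}+N^{-1/2}\big)\le\tau\le1/C .$$
*With probability at least $1-1/N$, Algorithm 1 runs in time $(C/\tau)^r\operatorname{poly}(N,T)$ and satisfies*
$$\mathcal R(\hat c)\le C\Big(\tau^2+\frac sN\log\frac{KN}s\Big).$$
*In particular, if $T\ge C\log N$, the smallest admissible $\tau$ gives*
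$$\mathcal R(\hat c)\le C\Big(\frac sN\log\frac{KN}s+\frac{\log N}T\Big),\tag{2}$$
*in polynomial time for each fixed $r$.*

The number of cells $d$ enters neither the error nor the running time, and $K$ may grow.

The lower bound for the second term of (2) rests on the following average-case hypothesis.

**Hypothesis $\mathrm{LPN}(K,\alpha,\beta)$.** Draw a uniform secret $\sigma\in\{\pm1\}^q$ and $\lceil q^\alpha\rceil$ independent uniform $K$-subsets $S$ of $[q]$. Label each subset by $\prod_{j\in S}\sigma_j$, flipped independently with probability $q^{-\beta}$. No randomized polynomial-time algorithm distinguishes these labels from independent random signs with advantage bounded away from zero.

This is the sparse learning parity with noise problem. It is conjectured that for $K\ge3$ and $1<\alpha<K/2$, the hypothesis holds for some $\beta\in(0,1)$. See Alekhnovich (2003) and Applebaum, Barak and Wigderson (2010) for assumptions of this type, and Bangachev et al. (2024) for their connection to tensor completion.

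**Theorem 4.2.** *Consider models with $r=1$, $f_{1t}=1$ and independent $N(0,1)$ errors that satisfy Assumptions 4.1–4.3 with $\kappa=2$. In (ii) and (iii), $K\ge3$ is fixed and $d_k=p\to\infty$.*

*(i) If $N\ge s$, every estimator has $\mathcal R\ge s/(32N)$ with probability at least $1/6$ in some such model.*

*(ii) Assume $\mathrm{LPN}(K,\alpha,\beta)$ with $1<\alpha<K/2$ and $0<\beta<1$. Let $N=o(p^\alpha)$ and $T\le\operatorname{poly}(p)$ be efficiently computable from $p$. There is $c=c(K,\beta)>0$ such that no polynomial-time estimator achieves*
$$\mathcal R\le c\min\{1,(\log p)/T\}$$
*with probability at least $1/2$ in all such models for all large $p$. If $T\le c\log p$, this remains true when $\pi$ is uniform and all loadings are $\pm1$.*

*(iii) Let $\pi$ be uniform, let the loadings be independent random signs, and let $N\le p^{K/2-\epsilon}$ for a fixed $\epsilon>0$. Suppose each $\hat c_t(\omega)$ is a polynomial in the entries of $Y$ of degree at most $p^{\epsilon/K}-1$, with coefficients that may depend on the cells. Then $\mathbb E\mathcal R\ge1-o(1)$, whatever $T$ is.*

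**Remark 4.1.** Fix $K$ and $\kappa$, and take $N\ge Cp$ in the setting of (ii). The best error attainable in polynomial time with high probability is then
$$\frac pN+\min\Big\{1,\frac{\log p}T\Big\},$$
up to constants and a factor $\log(N/p)$ in the first term. Part (iii) is unconditional. It shows that polynomials of moderate degree in sample covariances or autocovariances cannot achieve (2), even with an arbitrarily long time series.

We now turn to the loadings.

**Assumption 4.4.** (a) $\kappa^{-1}\le d\,\pi(\omega)\le\kappa$ for all $\omega$. (b) $|\gamma_{ik}|_2=1$ and $\Gamma_k^\top\Gamma_k/d_k\succeq\kappa^{-1}I_r$ for all $i,k$. (c) The pairs $(\omega^n,e_n)$ are independent and identically distributed.

Part (b) is a quantitative form of linear independence and does not require small coherence. Part (c) still allows serial dependence and error distributions that vary with the cell.

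**Theorem 4.3.** *There are $c_1,c_2,c_3>0$, depending only on $K$, with the following property. Run Algorithm 3 with $\tau=\kappa^{-c_1}$, $\eta=\kappa^{-c_2}$ and $M=2\lceil\kappa^{c_3}\ell\rceil$. Suppose Assumptions 4.1–4.4 hold and*
$$p\ge\ell,\qquad N\ge Cp\ell^2,\qquad T\ge C\ell .$$
*With probability at least $1-5/N$, the algorithm runs in time $C^r\operatorname{poly}(N,T)$ and, after relabeling the factors and changing signs,*
$$\max_{i,k}|\hat\gamma_{ik}-\gamma_{ik}|_\infty\le C\sqrt{\frac{p\ell}{NT}},\tag{3}$$
$$\|\hat F_t-F_t\|+|\hat c_t-c_t|_\infty\le C(1+\|F_t\|)\sqrt{\frac{p\ell}{NT}}+C\sqrt{\frac\ell N}\quad\text{for all }t.\tag{4}$$
*Conversely, for large $p$, every estimator has loading error at least an absolute constant times $\sqrt{p\log p/(NT)}$, with probability at least $1/2$, in some model with $r=1$ satisfying these assumptions.*

Bound (4) holds simultaneously for all $d$ series, observed or not. For fixed $K$ and $\kappa$, rate (3) is minimax whenever $N$ and $T$ are polynomial in $p$.

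For inference, let $\hat\xi_n=z_n-g_{\theta^{(M)}}(\omega^n)$ and
$$\hat\sigma^2_{ikj}=|\tilde\gamma_{ik}|_2^{-2}\sum_{n\in I_{kj}}\big(\iota_i^\top S_{kj}^{-1}\hat X_n^\top\hat\xi_n\big)^2 .$$

**Theorem 4.4.** *Fix $K$ and $\kappa$. In addition to the conditions of Theorem 4.3, suppose*
$$\operatorname{Cov}(e_n\mid\omega^n)\succeq\kappa^{-1}I_T,\qquad \ell^2/p\to0,\qquad p\ell^3/N\to0 .$$
*For any $i$, any mode with $d_k\ge p/\kappa$ and any $j\le d_k$, with labels and signs as in Theorem 4.3,*
$$\{\hat\gamma_{ik}(j)-\gamma_{ik}(j)\}/\hat\sigma_{ikj}\ \xrightarrow{d}\ N(0,1).$$

The resulting confidence intervals need no estimate of $\pi$ and no bandwidth for serial correlation.

Only the net in Algorithm 1 costs time exponential in $r$. It can be avoided when sampling is uniform and the rows of each $\Gamma_k$ do not lie near a common quadric cone.

**Theorem 4.5.** *In the setting of Theorem 4.3, suppose $\pi$ is uniform. Suppose also that, for each $k$, the Gram matrix of $\{\gamma_{ik}\circ\gamma_{i'k}:i\le i'\}$ under $\langle\cdot,\cdot\rangle$ is at least $\kappa^{-1}I$. Then the net can be replaced by a random list of $O(r\log N)$ directions computed by semidefinite programming. Bounds (3) and (4) hold with probability at least $1-6/N$, and Theorem 4.4 remains valid. For fixed $K$, the running time is polynomial in $r$, $N$ and $T$.*

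## 5 Conclusion

In a CP model with a fixed number of strong factors, a nearly linear number of series, followed for logarithmically many periods, is enough to estimate the remaining series in polynomial time. Below the tensor completion barrier, the logarithmic time requirement is necessary under the sparse noisy parity hypothesis.

The results have limits. The sign step needs every sampled series to obey the model, so it is not robust to outlying series. The tuning constants are theoretical, and we report no numerical experiments. Whether Theorem 4.1 can be achieved in time polynomial in $r$ remains open.

## Appendix A. Proofs of Main Theorems

Throughout, $O(\cdot)$ hides a factor $C$.

**Lemma A.1.** *Under the conditions of Theorem 4.1, with probability at least $1-1/(2N)$, the matrix $H=\tilde F^\top F/T$ satisfies*
$$\|H\|\le\sqrt\kappa,\quad\|H^{-1}\|\le2\sqrt\kappa,\quad\|F-\tilde FH\|\le\tau\sqrt T,\quad\max_n\|z_n-Hx(\omega^n)\|\le\tau/4 .$$

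*Proof.* Write $Y=XF^\top+E$. Let $P$ and $\tilde P$ project onto the columns of $F$ and $\tilde F$. The condition on $\tau$ implies $T\ge\log N$. By Hoeffding's inequality and the standard net bound for sub-Gaussian arrays, with the stated probability,
$$X^\top X\succeq\frac N{2\kappa}I,\qquad\|E\|\le C(\sqrt N+\sqrt T),$$
$$\max_n\|Pe_n\|\le C\sqrt{\log N},\qquad\max_n\|e_n\|\le C\sqrt T .$$
Since $\|Y(I-\tilde P)\|=\sigma_{r+1}(Y)\le\|E\|$,
$$\sigma_r(X)\sigma_r(F)\|P(I-\tilde P)\|\le\|XF^\top(I-\tilde P)\|\le2\|E\| .$$
The projections have equal rank, so $\|P-\tilde P\|\le C(N^{-1/2}+T^{-1/2})$. The first three claims follow from $\tilde FH=\tilde PF$ and Assumption 4.2. The last follows from
$$\sqrt T\,\|z_n-Hx(\omega^n)\|=\|\tilde Pe_n\|\le\|Pe_n\|+\|P-\tilde P\|\,\|e_n\| .\qquad\square$$

**Lemma A.2.** *If Procedure 2 accepts, then $|g|_\infty\le B$ and $\max_n|g(\omega^n)-y_n|\le3\tau$. It accepts whenever some rank-one $g^*$ has $|g^*|_\infty\le B$ and $\max_n|g^*(\omega^n)-y_n|\le\tau/2$.*

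*Proof.* The constraints $u_k\le0$ give $|g|_\infty\le B$. If $|y_n|>\tau$, the signs agree and the error is at most $\tau$. Otherwise $|g(\omega^n)|\le2\tau$ and the error is at most $3\tau$.

For the second claim, rescale so that $g^*=B\prod_kc_k$ with $|c_k|_\infty\le1$. Put $e^{u_k(j)}=\max\{|c_k(j)|,\tau/(2B)\}$. At every cell, $B\exp\{\sum_ku_k(\omega_k)\}$ lies between $|g^*(\omega)|$ and $\max\{|g^*(\omega)|,\tau/2\}$. Hence step 1 is feasible. If $|y_n|>\tau$, then $g^*(\omega^n)$ is nonzero and has the sign of $y_n$. Hence the signs of the $c_k$, chosen arbitrarily at zeros, solve step 2. $\square$

### Proof of Theorem 4.1

Work on the event of Lemma A.1. Let
$$a_i=\|H^{-\top}\iota_i\|^{-1}\le\sqrt\kappa,\qquad v_i^*=a_iH^{-\top}\iota_i .$$
Then $v_i^{*\top}Hx=a_ix_i$ has rank one and is bounded by $B$. Since $\|z_n\|\le2B$, the net point $v_i^0$ nearest to $v_i^*$ satisfies
$$|v_i^{0\top}z_n-a_ix_i(\omega^n)|\le\tau/2\quad\text{for all }n.$$
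By Lemma A.2, it is accepted. As $\tau\le1/C$, the matrix $V^0=(v_1^0,\dots,v_r^0)$ has $\|(V^0)^{-1}\|\le C$.

It follows that each greedy choice in step 3 is at distance at least $1/C$ from the preceding span. Thus $|\det V|$ starts above $C^{-r}$. It never exceeds 1, so there are $O(r\log C)$ replacements. A grid gives a net with at most $(C/\tau)^r$ points, which proves the time bound. At termination, Cramer's rule gives $V^0=V\Lambda$ with all entries of $\Lambda$ in $[-2,2]$. Therefore $\|V^{-1}\|\le C$.

Consider the nonrandom class of sets
$$\Big\{\omega:\Big|\prod_kc_k(\omega_k)-u^\top x(\omega)\Big|>4\tau\Big\},\qquad(c_1,\dots,c_K,u)\in\mathbb R^{s+r}.$$
Membership of a cell is determined by the signs of two polynomials of degree at most $K$ in the parameters. By Lemma B.1(a), the class cuts at most $\{200KN/(s+r)\}^{s+r}$ subsets from any $2N$ cells. By Lemma B.1(b), with probability at least $1-1/(2N)$, every set in the class that contains no sampled cell has $\pi$-measure at most $C(s/N)\log(KN/s)$.

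By Lemmas A.1 and A.2, the set given by $\hat x_i$ and $u=H^\top v_i$ contains no sampled cell. Both $\hat x_i$ and $u^\top x$ are bounded by $C$. Hence
$$\mathbb E_\pi\|\hat x-V^\top Hx\|^2\le C\Big(\tau^2+\frac sN\log\frac{KN}s\Big).\tag{5}$$
Finally, by orthogonality,
$$\frac1T\|\tilde FV^{-\top}\hat x-Fx\|^2=\|V^{-\top}(\hat x-V^\top Hx)\|^2+\frac1T\|(F-\tilde FH)x\|^2 .$$
Take expectations under $\pi$ and use (5) and Lemma A.1. $\square$

### Proof of Theorem 4.2

Let $\bar c$ be the time average of $\hat c_t$. The loss at $\omega$ is at least $\{\bar c(\omega)-x(\omega)\}^2$.

**Part (i).** Give mass $1/(2N)$ to each of the $s-K$ cells that differ from $(1,\dots,1)$ in exactly one coordinate. Give the remaining mass to $(1,\dots,1)$. Let $\gamma_{1k}(1)=1$, and let all other entries be independent random signs.

By Markov's inequality, with probability at least $1/3$, at least a quarter of the $s-K$ cells are unobserved. Their signs are independent of the data. With conditional probability at least $1/2$, at least half of them therefore incur loss at least 1. In that case $\mathcal R\ge(s-K)/(16N)\ge s/(32N)$.

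**Part (ii).** Put $c_0=\beta^2/(128K)$ and $h^2=\min\{1,c_0(\log p)/T\}$. Take a parity instance with $q=K(p-1)$ variables and noise rate $\mu=q^{-\beta}\le p^{-\beta}$. Split the secret into blocks $\sigma_1,\dots,\sigma_K\in\{\pm1\}^{p-1}$.

An equation has one variable in each block with probability at least $K!/K^K$, and it then describes a uniform cell of $[p-1]^K$. With probability tending to one, there are at least $N+p$ such equations. Hold out $p$ of them.

The target model has $\gamma_{11}=(h\sigma_1,1)$ and $\gamma_{1k}=(\sigma_k,1)$ for $k\ge2$. Its design gives mass $1/2$ to $(p,\dots,p)$ and is otherwise uniform on $[p-1]^K$. It satisfies the assumptions with $\kappa=2$. Series in the special cell have mean 1 and can be simulated directly.

For any other series, take a new equation with label $b$. We convert it to Gaussian data in the spirit of Brennan, Bresler and Huleihel (2018). Draw $W\sim N(h\mathbf 1,I_T)$ and put
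$$L=2h\sum_tW_t,\qquad W^+=\operatorname{sign}(L)W,\qquad\mu_W=(1+e^{|L|})^{-1}.$$
Given $W^+$, we have $W=-W^+$ with probability $\mu_W$. Output $bW^+$, with its sign reversed with probability $(\mu_W-\mu)_+/(1-2\mu)$.

Including the label noise, the total probability of a reversal is $\max(\mu_W,\mu)$. The output is thus within total variation distance $\mathbb P(\mu_W<\mu)$ of $N(x(\omega)\mathbf 1,I_T)$. Since $L\sim N(2h^2T,4h^2T)$ and $h^2T\le c_0\log p$, for large $p$,
$$\mathbb P(\mu_W<\mu)\le\mathbb P\big(|L|>\tfrac\beta2\log p\big)\le2p^{-\beta^2/(128c_0)}=2p^{-K}.$$
So the simulated panel is within total variation distance $o(1)$ of the target model.

Take $c=c_0/20$. An estimator meeting the stated bound has $\mathcal R\le h^2/20$, so $\operatorname{sign}(\bar c)$ is wrong on at most a tenth of $[p-1]^K$. Test whether it agrees with three quarters of the held-out labels. The test passes with probability at least $1/2-o(1)$ for parity labels and $o(1)$ for random labels. This contradicts the hypothesis.

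If $T\le c\log p$, then $h=1$. The same argument applies with blocks of size $p$ and no special cell.

**Part (iii).** We count even covers, as in Feige, Kim and Ofek (2006). Call a list of cells *even* if, in each mode, every index occurs an even number of times. A list of $m$ independent uniform cells is even with probability at most $(m/p)^{Km/2}$, since each mode has at most $m^{m/2}$ pairings.

For a new uniform cell $\omega$, the probability that it forms an even list with at most $p^{\epsilon/K}-1$ sampled cells is at most
$$\sum_{2\le m\le p^{\epsilon/K}}N^{m-1}(m/p)^{Km/2}\le\sum_{m\ge2}p^{-\epsilon m/2}=o(1).$$
Off this event, the incidence vector of $\omega$ lies outside the $\mathbb F_2$-span of those of the series appearing in any one monomial. Given the cells, $x(\omega)$ is then a uniform sign independent of that monomial. Thus $\mathbb E[x(\omega)\hat c_t(\omega)]=0$, and the conditional expected loss is at least 1. $\square$

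### Proof of Theorem 4.3

Condition on the data in $I_0$ and on the event of Theorem 4.1 for that sample, which fails with probability at most $4/N$. For $n\notin I_0$,
$$z_n=Hx(\omega^n)+\xi_n,\qquad\xi_n=\tilde F^\top e_n/T .$$
The pairs $(\omega^n,\xi_n)$ are independent and identically distributed, with $\mathbb E(e^{a^\top\xi_n}\mid\omega^n)\le e^{\kappa\|a\|^2/T}$. We use Lemma B.2 at most $N^2$ times, each time conditionally on earlier batches.

**Step 1: the starting point.** Put $U=(u_1,\dots,u_r)=H^\top V$, so that $\|U\|,\|U^{-1}\|\le C$. By (5) and Assumption 4.4(a), $|\hat x_i-u_i^\top x|_2\le\varepsilon$. Here $\varepsilon$ can be made smaller than any given $1/C$ by increasing $c_1$ and the constants in the sample size conditions.

Let $b_{1k},\dots,b_{rk}$ be the basis dual to $\gamma_{1k},\dots,\gamma_{rk}$, so $|b_{ak}|_2\le\sqrt\kappa$. For a function $g$, define the matrix
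$$\mathcal M(g)_{aa'}=\langle g,\,b_{a1}\otimes b_{a'2}\otimes\dots\otimes b_{a'K}\rangle .$$
Then $\|\mathcal M(g)\|\le C|g|_2$ and $\mathcal M(u^\top x)=\operatorname{diag}(u)$, while $\mathcal M(\hat x_i)$ has rank at most one. Hence all but one of the entries of $u_i$ are $O(\varepsilon)$.

Since $\|U^{-1}\|\le C$, the remaining entries lie in distinct rows of $U$ and have size at least $1/C$. After relabeling, the angle between $\hat x_i$ and $\pm x_i$ is $O(\varepsilon)$. Its cosine is the product of the cosines in the $K$ modes. After changing signs, therefore, $\langle\gamma_{ik},\gamma_{ik}^{(0)}\rangle\ge1-C\varepsilon^2$.

Define $\gamma^*_{ik}=\gamma_{ik}/\langle\gamma_{ik},\gamma_{ik}^{(0)}\rangle$, with products $x_i^*$. Rescale the columns of $H$ to obtain $H^*$ with $H^*x^*=Hx$. Call this parameter $\theta^*$, and put $\delta_m=\theta^{(m)}-\theta^*\in\mathcal U$.

We have $|\gamma^{(0)}_{ik}-\gamma^*_{ik}|_2\le C\varepsilon$. By (5), $\mathbb E_\pi\|(H^{(0)}-H^*)x^*\|^2\le C\varepsilon^2$, so Assumption 4.1 gives $\|H^{(0)}-H^*\|\le C\varepsilon$. Also $\prod_k|\gamma^{(0)}_{ik}|_\infty\le B/|\hat x_i|_2\le C$. Each factor in this product is at least 1, so each is at most $C$. The same argument bounds $\gamma_{ik}$. Thus
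$$|\delta_0|_2\le\varepsilon_0,\qquad|\delta_0|_\infty\le C_0,\qquad|\theta^*|_\infty\le C,$$
where $\varepsilon_0$ is any prescribed $1/C$ and $C_0$ does not depend on that choice.

**Step 2: the population gradient.** Let $J_\omega$ be the derivative of $g_\theta(\omega)$ at $\theta^*$. Define the self-adjoint operator $\mathcal Q$ by $\langle\delta,\mathcal Q\delta\rangle=\mathbb E_\pi\|J_\omega\delta\|^2$. Write $\delta_H$, $\delta_{ik}$ and $\delta_k(j)$ for the matrix part, the columns and the rows of a direction $\delta$. We claim that
$$C^{-1}|\delta|_2^2\le\langle\delta,\mathcal Q\delta\rangle\le C|\delta|_2^2\qquad(\delta\in\mathcal U).\tag{6}$$

The upper bound holds for every $\delta$, because $\theta^*$ is bounded. For the lower bound, put $\Delta=(H^*)^{-1}\delta_H$. The $i$th coordinate of $(H^*)^{-1}J_\omega\delta$ is
$$\psi_i(\omega)=\sum_a\Delta_{ia}x^*_a(\omega)+\sum_k\delta_{ik}(\omega_k)\prod_{l\ne k}\gamma^*_{il}(\omega_l).$$
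For $a\ne i$, the inner product with $b_{a1}\otimes\dots\otimes b_{aK}$ annihilates the second sum, since $K\ge2$. This gives $|\Delta_{ia}|\le C|\psi_i|_2$. Subtract these terms from $\psi_i$.

Contracting the remainder with $\gamma^{(0)}_{il}$ in every mode gives $\Delta_{ii}$. Contracting it in every mode except $k$ gives $\Delta_{ii}\gamma^*_{ik}+\delta_{ik}$. Hence $|\delta|_2^2\le C\sum_i|\psi_i|_2^2$, and Assumption 4.4(a) yields (6).

The $(k,j)$ block of $\mathbb E\nabla L_m(\theta)$ is
$$d_k\,\mathbb E_\pi\big[1\{\omega_k=j\}X_{k,\theta}^\top(g_\theta-g_{\theta^*})\big].$$
The measure $d_k1\{\omega_k=j\}\pi$ has density between $1/\kappa$ and $\kappa$ relative to the uniform distribution of the other coordinates. The integrand is a polynomial in $\delta=\theta-\theta^*$, of degree at most one in $\delta_k(j)$.

Write $\mathbb E\nabla L_m(\theta)=\mathcal Q\delta+R(\delta)$. When $|\delta|_\infty\le C$, the Cauchy–Schwarz inequality bounds the $(k,j)$ block of $R(\delta)$ by $C|\delta|_2(|\delta|_2+\|\delta_k(j)\|)$, and its $H$ block by $C|\delta|_2^2$. Therefore
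$$|R(\delta)|_2\le C|\delta|_2^2,\qquad|R(\delta)|_\infty\le C|\delta|_2|\delta|_\infty .\tag{7}$$

Likewise, the $(k,j)$ block of $\mathcal Q\delta$ is $Q_{kj}\delta_k(j)+O(|\delta|_2)$, where
$$Q_{kj}=d_k\mathbb E_\pi\big[1\{\omega_k=j\}X_{k,\theta^*}^\top X_{k,\theta^*}\big].$$
The eigenvalues of $Q_{kj}$ lie in $[1/C,C]$, because $H^*$ is well conditioned and $1\le|\gamma^*_{il}|_2\le2$. Also $|(I-\Pi)\delta|_\infty\le C|\delta|_2$, because the $\gamma^{(0)}_{ik}$ are bounded.

Let $A=I-\eta\Pi\mathcal Q$, a self-adjoint operator on $\mathcal U$. For $c_2$ large enough, these facts give a number $\lambda=1-1/C$ with
$$|A\delta|_2\le\lambda^4|\delta|_2,\qquad|A\delta|_\infty\le\lambda^4|\delta|_\infty+C|\delta|_2 .$$
Iterating gives $|A^m\delta|_\infty\le\lambda^{4m}|\delta|_\infty+Cm\lambda^{4(m-1)}|\delta|_2$, and hence
$$|A^m\delta|_\infty\le C_1\lambda^{2m}|\delta|_\infty\qquad(\delta\in\mathcal U).\tag{8}$$

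**Step 3: uniform convergence.** Let $\zeta_m$ be $\nabla L_m(\theta^{(m-1)})$ minus its conditional mean. Then
$$\delta_m=A\delta_{m-1}-\eta\Pi\{R(\delta_{m-1})+\zeta_m\}.\tag{9}$$
Put $a_m=|\delta_m|_\infty$ and $\nu=\sqrt{p\ell/N_1}$. As long as $a_{m-1}\le2C_0C_1+1$, Lemma B.2 gives $|\zeta_m|_\infty\le C\nu(a_{m-1}+T^{-1/2})$. We show by induction that
$$|\delta_m|_2\le\varepsilon_0,\qquad a_m\le2C_0C_1\lambda^m+C_3\nu T^{-1/2}.\tag{10}$$

If (10) holds before step $m$, then (7)–(9) give, for some $C_2$ not depending on $\varepsilon_0$,
$$|\delta_m|_2\le(\lambda+C_2\varepsilon_0)\varepsilon_0+C_2\nu,$$
$$a_m\le C_0C_1\lambda^{2m}+C_2\sum_{m'<m}\lambda^{2(m-1-m')}\{(\varepsilon_0+\nu)a_{m'}+\nu T^{-1/2}\}.$$
Take $C_3=2C_2/(1-\lambda)$. Choose $\varepsilon_0$, and then the constant in $N\ge Cp\ell^2$, so that
$$C_2(\varepsilon_0+\nu)\le\lambda(1-\lambda)/2,\qquad C_2\nu\le(1-\lambda)\varepsilon_0/2,\qquad C_3\nu\le1 .$$
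Summing the geometric series proves (10).

Choose $c_3$ so that $\lambda^{M/2}\le(NT)^{-1}$. Then
$$a_m\le\rho:=C\sqrt{p\ell^2/(NT)}\qquad(M/2\le m\le M).$$

**Step 4: averages of the error.** Let $w$ be fixed given $I_0$, with $|w|_\infty\le C$. Unrolling (9),
$$\langle w,\delta_M\rangle=\langle A^{M/2}\Pi w,\delta_{M/2}\rangle-\eta\sum_{m>M/2}\langle A^{M-m}\Pi w,\,R(\delta_{m-1})+\zeta_m\rangle .$$
For a fixed $w'$, the quantity $\langle w',\zeta_m\rangle$ is the centered derivative of $L_m$ in direction $w'$. The second part of Lemma B.2 bounds it by $C|w'|_\infty(\rho+T^{-1/2})\sqrt{\ell/N_1}$. With (7), (8) and $N_1\ge N/(C\ell)$, this gives
$$|\langle w,\delta_M\rangle|\le C\big(\rho^2+\ell/\sqrt{NT}\big).\tag{11}$$

**Step 5: the final regression.** Let $N_*=|I_*|\ge N/2$ and $X_n^*=X_{k,\theta^*}(\omega^n)$. By Lemma B.2, $(d_k/N_*)S_{kj}=Q_{kj}+O(\rho+\sqrt{p\ell/N})$, so its eigenvalues lie in $[1/C,C]$. Moreover,
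$$\tilde\Gamma_k(j)-\Gamma^*_k(j)=S_{kj}^{-1}\sum_{n\in I_{kj}}\hat X_n^\top\xi_n+S_{kj}^{-1}\sum_{n\in I_{kj}}\hat X_n^\top(X_n^*-\hat X_n)\Gamma_k^*(j).\tag{12}$$
Lemma B.2 bounds the first term by $C\sqrt{p\ell/(NT)}$.

The second sum, multiplied by $d_k/N_*$, differs from its conditional mean by $O(\rho\sqrt{p\ell/N})$. Each coordinate of that mean equals $\langle w,\delta_M\rangle+O(\rho^2)$, for some $w$ determined by $\theta^*$ and $\pi$. This linear term does not involve mode $k$. Its coefficient on row $j'$ of another mode $l$ is at most
$$Cd_k\,\pi(\omega_k=j,\ \omega_l=j')\le C/d_l ,$$
and its coefficient on the $H$ block is at most $C$. So $|w|_\infty\le C$, and (11) applies. Using $T\ge\ell$, the second term of (12) is at most
$$C\sqrt{\frac p{NT}}\Big(\frac\ell{\sqrt p}+\sqrt{\frac{p\ell^3}N}\Big),\tag{13}$$
uniformly in $k,j$. The bracket is at most $2\sqrt\ell$. Since $\gamma_{ik}=\gamma^*_{ik}/|\gamma^*_{ik}|_2$, normalizing proves (3).

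**Step 6: the factors.** Let $\check x$ be the loadings formed from the $\hat\gamma_{ik}$. By (3), $\max_\omega\|\check x-x\|\le C\sqrt{p\ell/(NT)}$. Assumption 4.3 and Hoeffding's inequality give, outside an event of unconditional probability $1/(2N)$ and for all $t$,
$$\frac1N\sum_nx(\omega^n)x(\omega^n)^\top\succeq\frac I{2\kappa},\qquad\Big\|\frac1N\sum_nx(\omega^n)e_{nt}\Big\|\le C\sqrt{\frac\ell N},\qquad\frac1N\sum_ne_{nt}^2\le C .$$
Substituting into
$$\hat F_t-F_t=\Big(\sum_n\check x\check x^\top\Big)^{-1}\sum_n\check x\{(x-\check x)^\top F_t+e_{nt}\},$$
with loadings evaluated at $\omega^n$, proves (4). The failure probabilities sum to at most $5/N$.

**Step 7: the lower bound.** Take $r=1$, $f_{1t}=1$, uniform $\pi$ and independent $N(0,1)$ errors. In the base model all loadings equal 1. For $j\le p/2$, alternative $j$ changes entries $2j-1$ and $2j$ of the longest loading vector to $\sqrt{1+h}$ and $\sqrt{1-h}$, where $h=c\sqrt{p\log p/(NT)}$.

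The alternatives are $h/2$-separated in $|\cdot|_\infty$, also up to sign. Each has Kullback–Leibler divergence at most $NTh^2/p=c^2\log p$ from the base model. For small $c$, Fano's inequality gives the claim. $\square$

### Proof of Theorem 4.4

Condition on everything except the errors in $I_*$. The $i$th coordinate of the first term in (12) is $\sum_{n\in I_{kj}}a_n^\top\xi_n$, with $a_n=\hat X_nS_{kj}^{-1}\iota_i$. With probability tending to one,
$$\sum_n\|a_n\|^2=(S_{kj}^{-1})_{ii}\asymp p/N,\qquad\max_n\|a_n\|\le Cp/N .$$
The $\xi_n$ are independent and centered, with covariances of order $I/T$ and fourth moments $O(T^{-2})$. The sum thus has variance $v^2\asymp p/(NT)$, and
$$v^{-4}\sum_n\mathbb E(a_n^\top\xi_n)^4\le Cp/N\to0 .$$
Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives $v^{-2}\sum_n(a_n^\top\xi_n)^2\to1$ in probability.

Replacing $\xi_n$ by $\hat\xi_n$ does not change the latter limit, because
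$$\sum_n\{a_n^\top(\hat\xi_n-\xi_n)\}^2\le C\rho^2p/N=o(v^2).$$
The remainder (13) is $o(v)$.

It remains to check the normalization. The first terms of (12) are conditionally independent across $j$, so their contribution to $\langle\gamma_{ik},\tilde\gamma_{ik}-\gamma^*_{ik}\rangle$ has variance $O(1/(NT))=o(v^2)$. Hence
$$|\tilde\gamma_{ik}|_2-|\gamma^*_{ik}|_2=\langle\gamma_{ik},\tilde\gamma_{ik}-\gamma^*_{ik}\rangle+O_{\mathbb P}\Big(\frac{p\ell}{NT}\Big)=o_{\mathbb P}(v).$$
Therefore $\hat\gamma_{ik}(j)-\gamma_{ik}(j)=|\tilde\gamma_{ik}|_2^{-1}\sum_na_n^\top\xi_n+o_{\mathbb P}(v)$, and Slutsky's lemma applies. $\square$

### Proof of Theorem 4.5

The preceding proofs use only one property of the net: for each $i$, it contains a unit vector within $\tau/(8B)$ of $v_i^*$ or $-v_i^*$. We build a short list with this property from the series in $I_0$. The construction combines a sum-of-squares relaxation (see Barak, Kelner and Steurer, 2015) with the vertex search of Nascimento and Bioucas-Dias (2005).

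**Step 1: a convex set close to a simplex.** Let $\Sigma$ and $\Sigma_{kj}$ be the averages over $I_0$ of $z_nz_n^\top$ and $d_k1\{\omega^n_k=j\}z_nz_n^\top$. Define the forms
$$\Phi_n(v)=(v^\top z_n)^2(v^\top\Sigma v)^{K-1}-\prod_kv^\top\Sigma_{k,\omega_k^n}v .$$
Fix a small $\vartheta=1/C$. Consider linear functionals $\mathcal L$ on forms of degree $2K$ that are nonnegative on squares and satisfy
$$\mathcal L(\|v\|^{2K})=1,\qquad|\mathcal L(\Phi_n)|\le\vartheta\quad(n\in I_0).$$
Let $\mathcal K$ be the set of the resulting matrices $\mathcal L(\|v\|^{2K-2}vv^\top)$. Linear optimization over $\mathcal K$ is a semidefinite program of size $Nr^{O(K)}$. By the Cauchy–Schwarz inequality, $|\mathcal L|\le1$ on every monomial in $v$.

Put $u=H^\top v$ and
$$\Psi_\omega(u)=\{u^\top x(\omega)\}^2\{\mathbb E(u^\top x)^2\}^{K-1}-\prod_k\mathbb E\{(u^\top x)^2\mid\omega_k\}.$$
Let $\varepsilon=\sqrt{\ell/T}+\sqrt{p\ell/N}$, which we may assume is at most $\vartheta/C$. Apply Lemma A.1 with the smallest admissible tolerance, and Lemma B.2 to the moments of $x$. They show that all coefficients of $\Phi_n-\Psi_{\omega^n}$ are $O(\varepsilon)$. Since $\Psi_\omega$ vanishes on the coordinate axes, evaluation at $v_i^*$ is feasible. Thus $V_i:=v_i^*v_i^{*\top}\in\mathcal K$.

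By the Gram condition, there are vectors $\phi_{ik}$ with $|\phi_{ik}|_\infty\le C$ that have inner product 1 with $\gamma_{ik}\circ\gamma_{ik}$ and 0 with all the other products. If $i_1,\dots,i_K$ are not all equal, independence of the coordinates of $\omega$ gives
$$\mathbb E\Big[\Psi_\omega(u)\prod_k\phi_{i_kk}(\omega_k)\Big]=-u_{i_1}^2\cdots u_{i_K}^2 .$$
The average over $I_0$ matches this expectation coefficientwise up to $O(\varepsilon)$. Every feasible $\mathcal L$ therefore has $\mathcal L(u_{i_1}^2\cdots u_{i_K}^2)\le C\vartheta$.

A monomial of degree $2K$ in $u$ that is not a pure power has such a mixed factor of degree $K$. By the Cauchy–Schwarz inequality, $\mathcal L$ is $O(\sqrt\vartheta)$ on it. Expand $\|v\|^{2K-2}vv^\top$ in $u$. The pure powers contribute nonnegative multiples of the $V_i$, and the total trace is 1. So every element of $\mathcal K$ is within $C\sqrt\vartheta$ of the convex hull of $V_1,\dots,V_r$.

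**Step 2: finding the vertices.** Because $H$ is well conditioned, $\|\sum_ic_iV_i\|_F\ge\|c\|/C$ for all $c\in\mathbb R^r$. Suppose we have found fewer than $r$ matrices, each within $C'\sqrt\vartheta$ of a different vertex. Let $G$ be a standard Gaussian matrix projected onto their orthogonal complement. Maximize $|\operatorname{tr}(GZ)|$ over $Z\in\mathcal K$, which takes two semidefinite programs.

For distinct vertices $V_i,V_{i'}$ not yet found, the projections of $V_i$ and $V_i\pm V_{i'}$ have norm at least $1/C$ when $\vartheta$ is small. By Gaussian anti-concentration and Markov's inequality, with probability at least $1-1/(2r)$, their inner products with $G$ all exceed $1/C$ in absolute value and $\|G\|_F\le C$. At vertices already found, $|\operatorname{tr}(GV_i)|\le CC'\sqrt\vartheta$.

For small $\vartheta$, one new vertex thus exceeds all other vertices in the objective by at least $1/C$. By Step 1, the maximizer is within $C\sqrt\vartheta$ of it. This last constant does not depend on $C'$, so we may take $C'$ equal to it, and the errors do not accumulate.

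All $r$ vertices are found with probability at least $1/2$. Repeat the search $\lceil2\log_2N\rceil$ times and list the leading eigenvector of every maximizer. By the Davis–Kahan theorem, the list contains a vector within $C\sqrt\vartheta\le\tau/(8B)$ of $\pm v_i^*$ for every $i$. The additional failure probability is at most $1/N$. $\square$

## Appendix B. Technical Lemmas

**Lemma B.1.** *(a) For $m\ge q\ge2$, any $m$ real polynomials of degree at most $K$ in $q$ variables have at most $(50Km/q)^q$ sign patterns.*

*(b) Suppose a class of subsets of a finite set cuts at most $G$ subsets from any $2N$ points, and let $\epsilon\ge8/N$. The probability that some member of measure greater than $\epsilon$ contains none of $N$ independent draws is at most $2G\,2^{-\epsilon N/2}$.*

Part (a) is Theorem 6.2.1 of Matoušek (2002). Part (b) is the double-sampling bound of Blumer et al. (1989, Appendix A2).

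**Lemma B.2.** *Suppose $\pi\le\kappa/d$ and $\mathbb E(e^{a^\top\xi}\mid\omega)\le e^{\kappa\|a\|^2/T}$ for all $a$. Let*
$$W=d_k1\{\omega_k=j\}\{h(\omega)+h'(\omega)^\top\xi\},\qquad|h|+T^{-1/2}\|h'\|\le b .$$
*The average of $m\ge p\ell$ independent copies of $W$ is within $Cb\sqrt{p\ell/m}$ of $\mathbb EW$ with probability at least $1-e^{-10\ell}$. Without the factor $d_k1\{\omega_k=j\}$, the same holds with bound $Cb\sqrt{\ell/m}$.*

*Proof.* For integers $q\ge2$, we have $\mathbb E|W|^q\le\kappa d_k^{q-1}q!\,(Cb)^q$. Bernstein's inequality bounds the deviation by $Cb(\sqrt{d_k\ell/m}+d_k\ell/m)$ with the stated probability. For the second claim, replace $d_k$ by 1. $\square$
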